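# On the Reliability of Rademacher Regularization with Frozen Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rademacher representation regularization (RadReg; Deng et al., 2024) draws $B$ sign vectors once. It then trains an encoder to minimize the resulting estimate of the Rademacher complexity of a class of linear heads. The encoder can adapt to these signs, so the estimate may fall far below the true complexity. We determine how far, for $n$ downstream examples and $d$ features.

Uniform convergence validates the estimate once $B\gtrsim nd$. We prove that, for every symmetric head class, $B\gtrsim n+d\log d$ already prevents all encoders from understating the complexity by more than a factor $O(\log d)$. The logarithm is necessary, and it persists up to $B=nd^{1-\gamma}$ for any fixed $\gamma>0$. Both terms of the budget are also necessary, the second up to logarithms. For heads in the unit ball dual to $\ell_p$ and $B\gtrsim n$, the worst factor has exact order $1+\sqrt{\min\{p,\log 2d,n\}/\log(B/n)}$, and no choice of signs does better than a random one.

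## 1 Introduction

Unsupervised pre-training produces an encoder on which a small head is later fitted. Deng et al. (2024) bound the risk of the resulting model. One term of their bound is the Rademacher complexity of the head class on the learned features. This term needs no labels, so they propose to minimize it during pre-training. Their algorithm, RadReg, replaces the expectation over signs by an average over $B$ draws made before training starts. The cost grows linearly in $B$. They remark that the choice of $B$ matters, but do not determine it.

For a fixed encoder, a few draws give a good estimate. RadReg's encoder, however, is trained to make the estimate small. It can do so by lowering the complexity or by fitting the particular signs. This raises the following question:

> *How many frozen sign vectors are needed before a small regularizer certifies a small Rademacher complexity?*

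Classical tools give two answers for a general head class. With $B\gtrsim n$, the short Khinchin inequality and John's theorem bound the understatement by $O(\sqrt d)$. With $B\gtrsim nd$, a net argument bounds it by a constant. The second budget is the number of entries of the feature matrix. We show that a budget additive in $n$ and $d$ is almost as good.

**Contributions.**

- (Theory) With $B\gtrsim n+d\log d$, the understatement is at most a constant times the K-convexity constant of the head norm, and hence $O(\log d)$. We prove lower bounds for both the factor and the budget (Section 4).
- (Applications) We find the exact order for all $\ell_p$ norms, including sparse heads, at every budget $B\gtrsim n$. We also treat transformer heads with learned pooling (Section 5).
- (Algorithm) Under a quadratic growth condition, exact minimizers of RadReg with $B\ll n$ drive the regularizer to zero while barely changing the representation (Section 6).

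## 2 Additional Related Works

**Monte Carlo Rademacher averages.** For a class chosen independently of the signs, concentration justifies using few draws (Bartlett and Mendelson, 2002). That argument does not cover a class trained on the draws.

**Short Khinchin–Kahane inequalities.** For scalar coefficients, $O(n)$ random sign vectors reproduce all Rademacher averages up to constants; see Rudelson (2013). Standard lattice arguments then give the factor $\sqrt{\min\{p,\log 2d\}}$ for $\ell_p^d$. We do not claim that case as new.

Bourgain, Lindenstrauss and Milman (1988) and Friedland and Sodin (2007) allow any norm, but they fix $n$ vectors in advance and vary only $n$ scalar multipliers. In our problem all $nd$ coordinates are chosen after the signs. Their net argument then costs $B\gtrsim nd$ (Proposition 1). For arbitrary norms and budgets near $n+d$, we know of no earlier factor below a power of $d$. Dai, Kosov and Temlyakov (2026) survey the related scalar theory of sampling discretization.

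**Projection pursuit.** Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022) study exceptional projections of a Gaussian point cloud. The latter obtain Wasserstein bounds of sharp order for projections of fixed dimension as the cloud grows. We need a bound for an arbitrary norm whose dimension can be comparable to the size of the cloud.

**K-convexity.** The logarithmic bound on the K-convexity constant is due to Pisier (see Pisier, 1989). Bourgain (1984) showed that it is sharp. The norm in Theorem 2 adapts Bourgain's idea of a bounded function with sparse spectrum and a large linear part.

## 3 A Formal Framework

**Features and heads.** Let $H\in\mathbb R^{n\times d}$ have rows $h(x_1),\dots,h(x_n)$, the features of the downstream inputs. A head is a map $y\mapsto\langle v,y\rangle$ with $v$ in a symmetric convex body $\mathcal V\subset\mathbb R^d$. Put $\|y\|=\max_{v\in\mathcal V}\langle v,y\rangle$ and $X=(\mathbb R^d,\|\cdot\|)$.

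We write $\|\cdot\|_*$ for the dual norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{S_1}$ for the nuclear norm. Throughout, $\sigma$ is a uniform sign vector and $g$ is a standard Gaussian vector. Unless stated otherwise, $c,C>0$ are absolute constants.

**Frozen signs.** After $X$ is fixed, we draw $\Sigma\in\{\pm1\}^{n\times B}$ with independent uniform columns $\sigma^1,\dots,\sigma^B$. Dropping a common factor $1/n$, the representation-induced Rademacher complexity and the RadReg regularizer are
$$
R(H)=\mathbb E\|H^\top\sigma\|,\qquad \widehat R(H)=\frac1B\sum_{j=1}^B\|H^\top\sigma^j\|.
$$

**Definition 1 (Understatement factor).** $\Delta_X=\sup_{H\ne0}R(H)/\widehat R(H)$.

Thus $R\le\Delta_X\widehat R$ for every encoder, however it was trained. A matrix with one nonzero row shows that $\Delta_X\ge1$. Upper bounds on $\Delta_X$ apply to every architecture. Lower bounds apply to encoder classes that can interpolate arbitrary features on the $n$ inputs.

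**Definition 2 (K-convexity constant).** $K(X)$ is the least $K$ such that
$$
\Big\|\sum\nolimits_i g_i\,\mathbb E[g_if(g)]\Big\|_{L_2(X)}\le K\|f\|_{L_2(X)}
$$
for all square-integrable $X$-valued functions $f$ of finitely many independent standard Gaussians.

One has $K(X)=K(X^*)\le C\log 2d$ (Pisier, 1989, Chapter 2).

## 4 On the Validity of Frozen Signs

We first record what standard arguments give.

**Proposition 1.** *If $B<n$, then $\Delta_X=\infty$. If $B\ge Cnd$, then $\Delta_X\le2$ with probability at least $1-e^{-cB}$.*

Our main result covers most of the range in between.

**Theorem 1.** *Let $X$ be any $d$-dimensional normed space and let $B\ge C(n+d\log 2d)$. With probability at least $1-e^{-cB}$,*
$$
R(H)\le C\,K(X)\,\widehat R(H)\qquad\text{for all }H\in\mathbb R^{n\times d}.
$$
*In particular, $\Delta_X\le C\log 2d$.*

The proof is in Appendix B. It avoids a net over feature matrices by passing to the dual. For a matrix $Q$ with $d$ columns, put $w(Q)=\mathbb E\|Q^\top g\|_*$. Let $\mathcal Y$ be the set of $d\times B$ matrices whose columns lie in the unit ball of $X$.

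**Lemma 1.** *For $0<a\le B^{-1/2}$, let*
$$
\mathcal S_a=\{QY:\ Q\in\mathbb R^{n\times d},\ w(Q)\le a,\ Y\in\mathcal Y,\ \|QY\|_{S_1}\le1\}.
$$
*If $G$ is a standard Gaussian $n\times B$ matrix, then*
$$
\mathbb E\sup_{S\in\mathcal S_a}\langle G,S\rangle\le C\big(aB+\sqrt{n+d\log 2d}\,\big).
$$

The budget is additive because the top $k$ singular directions of $S$ involve only about $k(n+d)$ parameters of $Q$, while they meet $kB$ random variables. The proof handles one dyadic block of directions at a time. All later blocks enter through a single vector in $\mathbb R^d$.

The next theorem shows that the logarithm is real, even with far more signs than Theorem 1 requires.

**Theorem 2.** *Fix $0<\gamma<1$. For all sufficiently large $d$ there is a $d$-dimensional space $X$ with the following property. If $n\ge d^\gamma$ and $B\le nd^{1-\gamma}$, then $\Delta_X\ge c_\gamma\log d$ with probability at least $1-2\exp(-d^{\gamma/4})$.*

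The budget must also grow with the number of features.

**Theorem 3.** *Let $0<\delta<1$ and $d\ge C\delta^{-4}B\log 2B$. There is a $d$-dimensional space $X$ such that $\Delta_X\ge1/(2\delta)$ for every $n\ge C\delta^{-2}\log 2B$ and every choice of $B$ sign vectors.*

Both theorems are proved in Appendix C. For large $d$ and $n\ge d^\gamma$, the results combine as follows.

| Number of sign vectors | Factor for the worst head class |
|---|---|
| $B<n$ | infinite |
| $B\le d^{1-\gamma}$ | at least $d^{\gamma/5}/2$ |
| $C(n+d\log 2d)\le B\le nd^{1-\gamma}$ | $\Theta_\gamma(\log d)$ |
| $B\ge Cnd$ | at most $2$ |

## 5 The Power of Frozen Signs for Specific Heads

### 5.1 Euclidean and sparse heads

**The setting.** Let $\mathcal V$ be the unit ball of $\ell_{p'}^d$, where $1/p+1/p'=1$, so that $X=\ell_p^d$. The Euclidean heads analyzed by Deng et al. have $p=2$. Sparse heads have $p=\infty$, a case which also describes an arbitrary class of $d$ hypotheses and their negatives.

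**Understatement bound.** Here no relation between $B$ and $d$ is needed.

**Theorem 4.** *Let $B\ge Cn$. With probability at least $1-e^{-cB}$, simultaneously for all $d\ge1$ and $1\le p\le\infty$,*
$$
\Delta_{\ell_p^d}\asymp 1+\sqrt{\frac{\min\{p,\log 2d,n\}}{\log(B/n)}},
$$
*with absolute implied constants. The lower bound holds for every choice of sign vectors.*

Euclidean heads therefore need $\Theta(n)$ sign vectors at any width. For sparse heads with $\log 2d\le n$, a bounded factor requires $B\ge nd^{\Omega(1)}$, and $B=Cnd^{\varepsilon}$ gives a factor $O(\varepsilon^{-1/2})$.

The proof, in Appendix D, rests on a relative form of Massart's lemma. For finite $T\subset\mathbb R^n$, write $r(T)=\mathbb E\max_{t\in T}|\langle\sigma,t\rangle|$.

**Lemma 2.** *If $T$ has at most $D$ elements and $1\le m\le D$, then some $T'\subset T$ with at most $m$ elements satisfies $r(T')\ge c\sqrt{\log 2m/\log 2D}\;r(T)$.*

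### 5.2 Transformer heads with learned pooling

**The setting.** A transformer outputs a matrix $M\in\mathbb R^{k_1\times k_2}$ of patch features. Put $d=k_1k_2$ and $k=\min\{k_1,k_2\}$. Consider heads $M\mapsto\alpha^\top M\theta$ with $|\alpha|,|\theta|\le1$, so that the pooling weights $\alpha$ are learned as well. Then $X$ carries the operator norm.

**Understatement bound.** The K-convexity constant is bounded by a multiple of the type 2 constant, which here is $O(\sqrt{\log 2k})$ (Tomczak-Jaegermann, 1989). Also, $X$ contains $\ell_\infty^k$ isometrically as the diagonal matrices. Theorems 1 and 4 give the following.

**Corollary 1.** *If $B\ge C(n+d\log 2d)$, then $\Delta_X\le C\sqrt{\log 2k}$ with probability at least $1-e^{-cB}$. This order is attained if also $B=O(n)$.*

Since $K(X)=K(X^*)$, the same upper bound holds for heads $M\mapsto\langle V,M\rangle$ with $\|V\|_{\rm op}\le1$.

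## 6 Consequences for Rademacher Representation Regularization

With too few signs, minimizers of RadReg do exploit them. Let $\mathcal L(H)$ be the least pre-training loss among models with downstream features $H$.

**Proposition 2.** *Suppose that, for a fixed $H_0$, some $\mu,\kappa>0$ and all $H$,*
$$
\mu\|H-H_0\|_F^2\le\mathcal L(H)-\mathcal L(H_0)\le\kappa\mu\|H-H_0\|_F^2 .
$$
*If $H_\lambda$ minimizes $\mathcal L+\lambda\widehat R$, then*
$$
\mathbb E\sup_{\lambda>0}\Big[\|H_\lambda-H_0\|_F^2+\frac\lambda\mu\widehat R(H_\lambda)\Big]\le\frac{\kappa B}{n}\|H_0\|_F^2 .
$$

*Proof.* Let $\Pi$ project onto the span of the sign vectors. Then $\widehat R(H_0-\Pi H_0)=0$. Comparing $H_\lambda$ with this matrix bounds the bracket by $\kappa\|\Pi H_0\|_F^2$. The matrix $\mathbb E\Pi$ commutes with signed permutations and has trace at most $B$, so $\mathbb E\Pi\preceq(B/n)I$. ∎

When $\kappa B\ll n$, the regularizer tends to zero as $\lambda\to\infty$, while the features stay close to $H_0$. With the exact regularizer $R$, the features would tend to zero.

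### 6.1 Multi-class

With $o$ classes, each draw consists of $o$ sign vectors. If each row of the head is constrained to $\mathcal V$, the regularizer is a sum of $o$ binary regularizers. All our results then hold with $Bo$ in place of $B$. For a general symmetric constraint on the head matrix, Theorem 1 applies with $(no,od)$ in place of $(n,d)$.

Under any constraint, the regularizer vanishes on a nonzero subspace of features when $Bo<n$. Deng et al. report $B=50$, $o=10$ and $n=4096$. With signs drawn once, as in their Algorithm 1, this is the regime $Bo<n$. Our results do not contradict their accuracy gains, but a small regularizer in this regime does not by itself certify a small complexity.

## 7 Conclusion

About $n+d\log d$ frozen sign vectors certify the representation-induced Rademacher complexity up to an optimal logarithmic factor, for every encoder. For $\ell_p$ norms the dependence on all parameters is sharp. We have not determined the worst case over norms inside the two transition windows $B=d^{1\pm o(1)}$ and $B=nd^{1-o(1)}$. It is also open whether designed sign vectors can avoid the lower bound of Theorem 2.

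# Appendix

**Organization.** Appendix A lists the tools we use and proves Proposition 1. Appendix B proves Lemma 1 and Theorem 1. Appendix C proves Theorems 2 and 3. Appendix D proves Lemma 2 and Theorem 4.

## A Basic Inequalities

Facts without a citation can be found in Ledoux and Talagrand (1991), O'Donnell (2014) or Artstein-Avidan et al. (2015).

**(A1) Khinchin–Kahane.** If $F$ is a seminorm of $\sigma$, then $\|F\|_{L_2}\le\sqrt2\,\mathbb EF$ (Latała and Oleszkiewicz, 1994) and $\|F\|_{\psi_2}\le C\,\mathbb EF$.

**(A2) Comparison.** For bounded $T$, $\mathbb E\sup_T\langle\sigma,t\rangle\le\sqrt{\pi/2}\,\mathbb E\sup_T\langle g,t\rangle$. If $T$ has $D$ elements, then $r(T)\le\sqrt{2\log 2D}\max_T|t|$ (Massart). A centered Gaussian process with smaller $L_2$ increments has a smaller expected supremum (Sudakov–Fernique). A standard Gaussian $n\times d$ matrix has expected operator norm at most $\sqrt n+\sqrt d$.

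**(A3) Concentration.** A convex 1-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$. For a 1-Lipschitz function of $g$, each tail is at most $e^{-t^2/2}$.

**(A4) Infimum convolution.** For Lipschitz $f$,
$$
\mathbb E\exp\inf_z\{f(z)+\tfrac12|g-z|^2\}\le\exp\mathbb Ef(g).
$$
This is the dual form of Talagrand's transport inequality (Bobkov and Götze, 1999). Apply it to $f(z)=\eta\sup_y\{\alpha_y+\langle z,t_y\rangle\}$, for a bounded family $(\alpha_y,t_y)$ and $\eta>0$. Since $\inf\sup\ge\sup\inf$,
$$
\mathbb E\exp\Big(\eta\sup_y\big\{\alpha_y+\langle g,t_y\rangle-\tfrac\eta2|t_y|^2\big\}\Big)\le\exp\Big(\eta\,\mathbb E\sup_y\{\alpha_y+\langle g,t_y\rangle\}\Big).\tag{1}
$$

**(A5) Singular values.** Let $\Sigma_J$ be $\Sigma$ with the columns outside $J$ set to zero. There is an absolute $\tau>0$ such that, for $B\ge Cn$, with probability at least $1-e^{-cB}$,
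$$
\tfrac B4 I\preceq\Sigma_J\Sigma_J^\top\preceq4BI\qquad\text{whenever }|J|\ge(1-\tau)B.
$$
Indeed, for fixed $J$ the singular values are within $C\sqrt n+t$ of $\sqrt{|J|}$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39). Take $t=\sqrt B/10$ and a union bound over at most $(e/\tau)^{\tau B}$ sets.

**(A6) Hypercontractivity.** If $\sigma,\sigma'$ are $\rho$-correlated uniform sign vectors, then $\mathbb E\big[\mathbb P(\sigma'\in A\mid\sigma)^2\big]\le\mathbb P(\sigma'\in A)^{2/(1+\rho^2)}$.

**(A7) Šidák and Borell.** The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. A log-concave real variable satisfies $\|\xi\|_{L_{2p}}\le C\|\xi\|_{L_p}$ for all $p\ge1$.

**Proof of Proposition 1.** If $B<n$, take a nonzero $H$ whose columns are orthogonal to all the sign vectors.

For the second claim, note that $R$ is a norm on $\mathbb R^{n\times d}$. Its unit sphere has a $1/10$-net with at most $21^{nd}$ points. By (A1) and Hoeffding's inequality, $|\widehat R-1|\le1/10$ on this net with probability at least $1-e^{-cB}$. Since $\widehat R$ is a seminorm, it is then at most $11/9$ on the sphere. It follows that it is at least $9/10-11/90>1/2$ there. ∎

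## B Proof of the Main Theorem

**Roadmap.** A Gaussian comparison in the style of Chevet's inequality removes the left singular vectors in Lemma 1. We then discretize, and replace the rows of the Gaussian matrix by fresh ones in dyadic blocks. Theorem 1 follows by duality.

### B.1 Proof of Lemma 1

Put $N=d\log 2d$. By Jensen's inequality, applying an orthogonal projection on the left of a matrix does not increase $w$. In particular, deleting rows does not increase $w$.

**Step 1: removing the left singular vectors.** Every $S=QY\in\mathcal S_a$ has rank at most $d$. Let $s_1\ge\dots\ge s_d\ge0$ be its singular values, padded with zeros. Let $U\in\mathbb R^{n\times d}$ contain left singular vectors for the nonzero $s_i$, and zero columns otherwise. Put
$$
Z=U^\top S,\qquad W=U\operatorname{diag}(s).
$$
Then $S=UZ$, $ZZ^\top=\operatorname{diag}(s)^2$ and $\|W\|_{S_1}\le1$.

Let $\mathcal Z$ be the set of matrices $PY$, with $P\in\mathbb R^{d\times d}$, $w(P)\le a$ and $Y\in\mathcal Y$, whose Euclidean row norms are nonincreasing and sum to at most one. Taking $P=U^\top Q$ shows that $Z\in\mathcal Z$.

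For $S,S'\in\mathcal S_a$ we have $|s-s'|\le\|Z-Z'\|_F$, because $s$ and $s'$ list the row norms of $Z$ and $Z'$. Therefore
$$
\|S-S'\|_F\le\|(U-U')\operatorname{diag}(s)\|_F+\|Z-Z'\|_F\le\|W-W'\|_F+2\|Z-Z'\|_F .
$$
Compare $\langle G,S\rangle$ with $\sqrt8\langle G_1,Z\rangle+\sqrt2\langle G_2,W\rangle$, where $G_1,G_2$ are independent standard Gaussian matrices. By (A2),
$$
\mathbb E\sup_{\mathcal S_a}\langle G,S\rangle\le\sqrt8\,\mathbb E\sup_{\mathcal Z}\langle G_1,Z\rangle+\sqrt2(\sqrt n+\sqrt d).\tag{2}
$$

**Step 2: discretization.** Let $\delta=a/d$, and let $\mathcal N$ be a maximal $\delta$-separated subset of $(\mathbb R^d,\|\cdot\|_*)$. By volume comparison, the ball of radius $ka$ contains at most $(3kd)^d$ points of $\mathcal N$ for each $k\ge1$. Hence
$$
\sum_{\xi\in\mathcal N}e^{-d\|\xi\|_*/a}\le(3d)^d\sum_{k\ge1}(ke^{1-k})^d\le3(3d)^d.\tag{3}
$$

Given $PY\in\mathcal Z$ with row norms $s_i$, round each row of $P$ to $\mathcal N$. This changes $\langle G_1,PY\rangle$ by at most $\delta\sum_{i,j}|(G_1)_{ij}|$, whose mean is at most $aB$.

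From now on $P$ denotes the rounded matrix. It satisfies $w(P)\le2a$, so each of its rows has dual norm at most $2a\sqrt{\pi/2}\le3a$. Since $\delta\sqrt B\le1/d$, row $i$ of $PY$ has Euclidean norm at most $s_i'=s_i+1/d$. The $s_i'$ are nonincreasing and sum to at most $2$.

Let $L=\lfloor\log_2d\rfloor$, so that $L+1\le d$. For $0\le l\le L$, let $P_l$ consist of the rows of $P$ with indices in $[2^l,2^{l+1})$. Let $b_l$ be $2^ls'_{2^l}$ rounded up to a multiple of $1/d$. By monotonicity of the $s_i'$,
$$
b_l\in\{1/d,2/d,\dots,2\},\qquad\sum_lb_l\le5,\qquad\|P_lY\|_F^2\le2^{-l}b_l^2 .\tag{4}
$$
Set $\eta_l=2^l\sqrt N/b_l$. As $PY$ ranges over $\mathcal Z$, the prefix $(P_0,b_0,\dots,P_l,b_l)$ takes at most
$$
(9d)^{d2^{l+1}}(2d)^{l+1}\le e^{C2^lN}
$$
values. This set of prefixes does not depend on $G_1$.

**Step 3: replacing one block.** Split $g\in\mathbb R^d$ into the same blocks $g_0,\dots,g_L$. For $\xi\in\mathbb R^d$ and $-1\le l\le L$, define
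$$
F_l(\xi,g)=\max_{\|y\|\le1}\Big\{\langle\xi,y\rangle+\sum_{k=0}^l\Big(\langle g_k,P_ky\rangle-\frac{\eta_k}2|P_ky|^2\Big)\Big\}.
$$
In particular $F_{-1}(\xi,g)=\|\xi\|_*$. With $g'$ an independent standard Gaussian vector, put
$$
\Gamma_l(\xi,g)=F_l(\xi,g)-\mathbb E_{g'}F_{l-1}(\xi+P_l^\top g'_l,\,g).
$$
The function $\Gamma_l$ depends on $(P,b)$ only through the prefix up to $l$. It is 2-Lipschitz in $\xi$ for $\|\cdot\|_*$. Conditioning on $g_0,\dots,g_{l-1}$ and applying (1) with $t_y=P_ly$ gives $\mathbb E\exp(\eta_l\Gamma_l(\xi,g))\le1$.

Let $g^1,\dots,g^B$ be the columns of $G_1$. For a fixed prefix and a fixed $\xi$, independence and Markov's inequality give
$$
\mathbb P\Big(\eta_l\sum_j\Gamma_l(\xi,g^j)>u\Big)\le e^{-u}.
$$
Take $u=C2^lN+d\|\xi\|_*/a+t$ with $C$ large. By (3), the failure probabilities sum to at most $e^{-t}$ over all $l$, all prefixes and all $\xi\in\mathcal N$. The Lipschitz property extends the bound beyond $\mathcal N$. So, with probability at least $1-e^{-t}$, for all $l$, all prefixes and all $\xi\in\mathbb R^d$,
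$$
\sum_j\Gamma_l(\xi,g^j)\le2\delta B+\frac{C2^lN+d\|\xi\|_*/a+t}{\eta_l}.\tag{5}
$$

**Step 4: telescoping.** On the event (5), fix $P$, $b$ and $Y$ from Step 2. Let $\xi_l=\sum_{k>l}P_k^\top g'_k$, so that $\mathbb E\|\xi_l\|_*\le2a$. Averaging over $g'$ only,
$$
\mathbb E\,\Gamma_l(\xi_l,g^j)=\mathbb E\,F_l(\xi_l,g^j)-\mathbb E\,F_{l-1}(\xi_{l-1},g^j).
$$
Here $\xi_L=0$ and $\mathbb EF_{-1}(\xi_{-1},g^j)=w(P)$. Substitute $\xi_l$ in (5), average, and sum over $l$. By (4),
$$
\sum_jF_L(0,g^j)\le Bw(P)+2aB+C(\sqrt N+t).
$$
Evaluating the maximum in $F_L(0,g^j)$ at column $j$ of $Y$, and using (4) again, we obtain
$$
\langle G_1,PY\rangle\le\sum_jF_L(0,g^j)+\sum_l\frac{\eta_l}2\|P_lY\|_F^2\le4aB+C(\sqrt N+t).
$$
Integrating this tail bound and adding the rounding error gives $\mathbb E\sup_{\mathcal Z}\langle G_1,Z\rangle\le5aB+C\sqrt N$. Together with (2), this proves the lemma. ∎

### B.2 Proof of Theorem 1

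Let $a=c_0/\sqrt B$ and $\Phi(\Sigma)=\sup_{S\in\mathcal S_a}\langle\Sigma,S\rangle$. Choose $c_0$ small and the constant in the budget large. Lemma 1 and (A2) then give $\mathbb E\Phi\le\sqrt B/20$. The function $\Phi$ is convex, and it is 1-Lipschitz because $\|S\|_F\le1$ on $\mathcal S_a$. By (A3), with probability at least $1-e^{-cB}$, both $\Phi(\Sigma)\le\sqrt B/10$ and the conclusion of (A5) hold. We work on this event.

Let $H\ne0$. Since $\Sigma$ has rank $n$, we may rescale so that $\widehat R(H)=\tau$. The set $J=\{j:\|H^\top\sigma^j\|\le1\}$ has at least $(1-\tau)B$ elements, and $Y=H^\top\Sigma_J$ belongs to $\mathcal Y$.

We claim that $w(Q)\le a$ implies $\|QH^\top\|_{S_1}<1/(2\sqrt B)$. Suppose not. After shrinking $Q$ and multiplying it on the left by an orthogonal matrix, we may assume that $M=QH^\top$ is positive semidefinite with trace $1/(2\sqrt B)$. By (A5), $S=QY=M\Sigma_J$ has nuclear norm at most one, so $S\in\mathcal S_a$. But
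$$
\langle\Sigma,S\rangle=\operatorname{tr}(M\Sigma_J\Sigma_J^\top)\ge\sqrt B/8,
$$
which contradicts $\Phi(\Sigma)\le\sqrt B/10$.

By homogeneity, the claim gives
$$
\langle Q,H\rangle\le\|QH^\top\|_{S_1}\le C\,w(Q)\,\widehat R(H)\qquad\text{for all }Q,H.\tag{6}
$$

Finally, choose a measurable $f(g)\in\mathcal V$ with $\langle f(g),H^\top g\rangle=\|H^\top g\|$, and let $Q=\mathbb E[g\,f(g)^\top]$. Then $\langle Q,H\rangle=\mathbb E\|H^\top g\|\ge\sqrt{2/\pi}\,R(H)$. By Definition 2, $w(Q)\le K(X^*)=K(X)$. Now apply (6). ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

In this proof constants may depend on $\gamma$, and $d$ is large. Put
$$
\nu=\lceil2/\gamma\rceil,\qquad m=\lceil d^{\gamma/4}\rceil,\qquad\Lambda=\frac{\gamma\log d}{8\nu}.
$$

**The norm.** Solving a Vandermonde system gives $\psi(s)=\sum_{k=1}^\nu a_k\sin ks$ with $|\psi(s)-s|\le C|s|^{2\nu+1}$. On $\{\pm1\}^m$ with the uniform measure, let $u(x)=\frac\Lambda m\sum_ix_i$ and $f=\psi\circ u$. Then $\|f\|_\infty\le C$, and (A1) gives
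$$
\|f-u\|_2\le C(\Lambda/\sqrt m)^{2\nu+1}.
$$

The function $f$ is odd and symmetric. So $f=\beta u+z_0$, where the Walsh expansion of $z_0$ has only degrees at least three. By orthogonality, both $\|z_0\|_2$ and $|\beta-1|\Lambda/\sqrt m$ are at most $\|f-u\|_2$. In particular $\beta\to1$ as $d\to\infty$.

Since $e^{\mathrm iku}=\prod_i\big(\cos\frac{k\Lambda}m+\mathrm i\,x_i\sin\frac{k\Lambda}m\big)$, the absolute values of its Walsh coefficients sum to at most $e^{k\Lambda}$. Those of $z_0$ therefore sum to some $A\le Ce^{\nu\Lambda}=Cd^{\gamma/8}$.

We sparsify $z_0$ by Maurey's method. Sample $d-m$ signed characters with probabilities proportional to these absolute values, and let $z$ be $A$ times their average. By Hoeffding's inequality and a union bound over $2^m$ points, some outcome satisfies
$$
\|z-z_0\|_\infty\le2A\sqrt{m/(d-m)}\le Cd^{\gamma/4-1/2}.
$$
Fix this outcome. Since $m^{-2\nu}\le1/d$, we have $m\|z\|_2^2\le C\Lambda^{4\nu+2}/d+Cd^{3\gamma/4-1}$. Thus
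$$
\|\beta u+z\|_\infty\le C,\qquad\|z\|_\infty\le2\Lambda,\qquad m\|z\|_2^2\le d^{\gamma-1}.\tag{7}
$$

Let $X$ be the span, with the supremum norm, of $d$ distinct characters that include $x_1,\dots,x_m$ and those appearing in $z$. This space does not depend on $n$, $B$ or $\Sigma$.

**The encoder.** For $\phi\in X$ and $\sigma\in\{\pm1\}^n$, put $\phi_\sigma(x)=\phi(\sigma_1x_1,\dots,\sigma_mx_m)$. This function lies in $X$ and has the same norm as $\phi$. Define $H$ by the following formula, which is linear in $\sigma$:
$$
H^\top\sigma=\beta u_\sigma+E(\sigma),\qquad E(\sigma)=\sum_{j=1}^B\frac{\langle\sigma,\sigma^j\rangle}n\,z_{\sigma^j}.
$$
Let $E_i$ be $E(\sigma^i)$ with the term $j=i$ removed. That term equals $z_{\sigma^i}$. By (7) and $\|u\|_\infty=\Lambda$,
$$
\widehat R(H)\le C+\frac1B\sum_i\|E_i\|,\qquad R(H)\ge\beta\Lambda-\mathbb E_\sigma\|E(\sigma)\|.\tag{8}
$$

**The cross terms.** Fix $\sigma$ and $x$, and let $\zeta_j=\langle\sigma,\sigma^j\rangle z_{\sigma^j}(x)/n$. These variables are independent. They are centered because $z$ has no part of degree one.

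The variable $\omega_j=n^{-1/2}\sum_{i>m}\sigma_i\sigma_i^j$ is subgaussian and independent of $z_{\sigma^j}(x)$. The assumption $n\ge d^\gamma$ gives $m\le m\Lambda\le\sqrt n$. Hence
$$
|\zeta_j|\le\frac{(1+|\omega_j|)\,|z_{\sigma^j}(x)|}{\sqrt n},\qquad m|\zeta_j|\le2(1+|\omega_j|).
$$
Using (7) and $B\le nd^{1-\gamma}$,
$$
\mathbb Ee^{\pm m\zeta_j}\le1+\tfrac{m^2}2\,\mathbb E\big[\zeta_j^2e^{m|\zeta_j|}\big]\le1+\frac{Cm^2\|z\|_2^2}n\le e^{Cm/B}.
$$

Multiply over $j$, and sum over $x$ and the two signs. This gives $\mathbb Ee^{m\|E(\sigma)\|}\le e^{Cm}$. Conditioning on $\sigma^i$ gives the same bound for $E_i$. By Jensen's inequality, both averages in (8) obey this exponential moment bound. Each is therefore at most $C$ with probability at least $1-e^{-m}$. On the intersection of these events, $R(H)/\widehat R(H)\ge c\Lambda$. ∎

### C.2 Proof of Theorem 3

Let $m=\lceil2\delta^{-2}\log4B\rceil$, so that $m\le\min\{n,d\}$. For each $A\in\{\pm1\}^{m\times B}$, choose a linear isometry $V_A:\mathbb R^m\to\mathbb R^d$ such that
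$$
|\langle V_Ax,V_{A'}x'\rangle|\le\delta m\qquad\text{for all }A\ne A'\text{ and }x,x'\in\{\pm1\}^m .
$$
Such a choice exists, since independent uniformly random isometries fail with probability at most $2^{2mB+2m+1}e^{-d\delta^2/2}<1$.

Call $x\in\{\pm1\}^m$ *admissible for $A$* if $\|A^\top x\|_\infty\le\delta m$. By Hoeffding's inequality, at least half of all $x$ are admissible for any given $A$. Let $\mathcal V$ be the convex hull of the Euclidean ball of radius $\delta/\sqrt m$ and all vectors $\pm V_Ax/m$ with $x$ admissible for $A$.

Given $\Sigma$, let $A$ be its first $m$ rows, and define $H^\top\sigma=V_A(\sigma_1,\dots,\sigma_m)^\top$. Every generator of $\mathcal V$ has inner product at most $\delta$ with every $H^\top\sigma^j$. Thus $\widehat R(H)\le\delta$. On the other hand, $\|H^\top\sigma\|\ge1$ whenever $(\sigma_1,\dots,\sigma_m)$ is admissible for $A$. Thus $R(H)\ge1/2$. ∎

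## D Proofs for $\ell_p$ Norms

**Roadmap.** Proposition 1 controls all classes of about $B/n$ hypotheses, and Lemma 2 extends this control to larger classes. A change of density reduces $\ell_p$ to $\ell_\infty$ in dimension $e^{O(p)}$. The lower bound comes last.

### D.1 Proof of Lemma 2

Write $T=\{t_k\}$, and let $r_m$ be the largest value of $r(T')$ over subsets of size at most $m$. By (A1), $\max_k|t_k|\le\sqrt2\,r_m$. Massart's inequality then proves the lemma when $m$ is bounded by a constant. So assume $m$ is large.

Let $\rho^2=\log m/(4\log D)$, and let $\sigma,\sigma'$ be $\rho$-correlated. Let $I=I(\sigma')$ be an index maximizing $|\langle\sigma',t_k\rangle|$. Put $\mu_k=\mathbb P(I=k)$ and $\pi_k(\sigma)=\mathbb P(I=k\mid\sigma)$, ignoring indices with $\mu_k=0$. By (A6),
$$
\mathbb E\frac{\pi_I(\sigma)}{\mu_I}=\sum_k\frac{\mathbb E\pi_k^2}{\mu_k}\le\sum_k\mu_k^{1-2\rho^2}\le D^{2\rho^2}=\sqrt m .
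$$
So the event $\mathcal E=\{\pi_I(\sigma)>m\mu_I\}$ has probability at most $m^{-1/2}$.

Draw $m$ indices independently from $\mu$. For each $\sigma$, any set $A$ of indices is hit with probability at least
$$
\tfrac12\min\{1,m\mu(A)\}\ge\tfrac12\,\mathbb P(I\in A,\ \mathcal E^c\mid\sigma).
$$
Apply this to $A=\{k:|\langle\sigma,t_k\rangle|>s\}$, and integrate over $s$ and $\sigma$. We obtain $2r_m\ge\mathbb E\big[|\langle\sigma,t_I\rangle|\mathbf 1_{\mathcal E^c}\big]$.

Given $\sigma'$, the variable $\langle\sigma,t_I\rangle$ has mean $\rho\langle\sigma',t_I\rangle$ and variance at most $2r_m^2$. Its unconditional $L_1$ norm is therefore at least $\rho\,r(T)$. By (A1), its $L_2$ norm is at most $\sqrt2(\rho\,r(T)+r_m)$. Cauchy–Schwarz yields
$$
2r_m\ge\rho\,r(T)-\sqrt2\,m^{-1/4}\big(\rho\,r(T)+r_m\big).
$$
For large $m$ this gives $r_m\ge\rho\,r(T)/6$. ∎

### D.2 Proof of the upper bound in Theorem 4

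Let $\widehat r$ be the frozen version of $r$. Apply Proposition 1 to $\ell_\infty^m$ with $m=\lfloor cB/n\rfloor$. With probability at least $1-e^{-cB}$, every set $T'\subset\mathbb R^n$ of size at most $m$ has $\widehat r(T')\ge r(T')/2$. We work on this event. Since $\widehat r$ is monotone under inclusion, Lemma 2 shows that every $T$ of size at most $D$ satisfies
$$
r(T)\le C\Big(1+\sqrt{\frac{\log 2D}{\log(B/n)}}\Big)\widehat r(T).\tag{9}
$$

For any norm and any $H$, choose a maximizing head $v_\sigma$ for each $\sigma$. The set $T=\{Hv_\sigma\}$ has size at most $2^n$, with $r(T)=R(H)$ and $\widehat r(T)\le\widehat R(H)$. So (9) gives the bound with $n$ in the numerator.

If $p\ge\log 2d$, the norms of $\ell_p^d$ and $\ell_\infty^d$ differ by a factor at most $e$. Applying (9) to the columns of $H$ gives the bound with $\log 2d$.

It remains to prove the bound with a finite $p$. Normalize $R(H)=1$, discard zero columns, and call the remaining columns $h_k$. Let $U$ be uniform on $[-1,1]^n$. We can couple $U$ and $\sigma$ so that $\mathbb E[U\mid\sigma]=\sigma/2$, or alternatively so that $\mathbb E[\sigma\mid U]=U$. Jensen's inequality and (A1) give
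$$
\mathbb E\|H^\top U\|_p\ge\tfrac12,\qquad\mathbb E\|H^\top U\|_p^2\le2 .
$$

Let $y$ have the law of $H^\top U$ conditioned on $\Omega=\{\|H^\top U\|_p\le8\}$. Then $y$ is log-concave, $\mathbb P(\Omega)\ge7/8$ and $\mathbb E\|y\|_p\ge1/4$. It follows that $\mathbb P(\|y\|_p\ge1/8)\ge1/64$. Define
$$
\mu_k=\frac{\mathbb E|y_k|^p}{\mathbb E\|y\|_p^p},\qquad\phi_k=\frac{|y_k|^p}{\mu_k}.
$$
Then $\sum_k\mu_k\phi_k=\|y\|_p^p$. By (A7),
$$
\mathbb E\sum_k\mu_k\phi_k^2\le C^{2p}\big(\mathbb E\|y\|_p^p\big)^2\le C_1^p .
$$
With probability at least $1/128$, we thus have both $\|y\|_p\ge1/8$ and $\sum_k\mu_k\phi_k^2\le128C_1^p$. For such $y$, the Paley–Zygmund inequality gives
$$
\mu\{k:\phi_k^{1/p}\ge1/16\}\ge1/D,\qquad D=\lceil C_2^p\rceil .
$$

Draw $k_1,\dots,k_D$ independently from $\mu$, and set $T=\{\mu_{k_i}^{-1/p}h_{k_i}:i\le D\}$. The last display implies
$$
\mathbb E_T\,r(T)\ge\mathbb E_T\mathbb E_U\max_{t\in T}|\langle U,t\rangle|\ge c .
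$$
For every fixed $\sigma$, bounding a maximum by an $\ell_p$ sum gives
$$
\mathbb E_T\max_{t\in T}|\langle\sigma,t\rangle|\le D^{1/p}\|H^\top\sigma\|_p\le C\|H^\top\sigma\|_p .
$$
Hence $\mathbb E_T\widehat r(T)\le C\widehat R(H)$. Averaging (9) over $T$ and using $\log 2D\le Cp$ completes the proof. ∎

### D.3 Proof of the lower bound in Theorem 4

We use two ideas from discrepancy theory: Gluskin's (1989) application of Šidák's lemma, and the projection of a Gaussian vector onto a convex body (Rothvoss, 2017).

Fix any $\Sigma$, and let $\varepsilon>0$ be a small absolute constant. Put
$$
s^2=2\log\frac{4B}{\varepsilon^2n},\qquad\mathcal K=\{t\in\mathbb R^n:|\langle\sigma^j,t\rangle|\le s\text{ for all }j\}.
$$
For $\xi\sim N(0,I/n)$, (A7) gives
$$
\mathbb P(\xi\in\mathcal K)\ge\Big(1-\frac{\varepsilon^2n}{2B}\Big)^B\ge e^{-\varepsilon^2n}.
$$
The Gaussian lower tail in (A3) then forces $\mathbb E\operatorname{dist}(\xi,\mathcal K)\le\sqrt2\,\varepsilon$.

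Let $q=\min\{p,\log 2d,n\}$ and $D=\min\{d,\lfloor e^{\varepsilon^2q}\rfloor\}$. Then $\log 2D\ge\varepsilon^2q$, $\log D\le\varepsilon^2n$ and $D^{1/p}\le e$. Take independent copies $\xi_1,\dots,\xi_D$ of $\xi$, and let $t_k$ be the point of $\mathcal K$ nearest to $\xi_k$. Gaussian concentration gives
$$
\mathbb E\max_k|t_k-\xi_k|\le\sqrt2\,\varepsilon+C\sqrt{\log D/n}\le C\varepsilon .
$$

For each $\sigma$, the variables $\langle\sigma,\xi_k\rangle$ are independent standard Gaussians. Applying Massart's inequality to the differences $t_k-\xi_k$ gives
$$
\mathbb E\,r(\{t_1,\dots,t_D\})\ge(c-C\varepsilon)\sqrt{\log 2D}\ge c'\sqrt q .
$$
Fix an outcome attaining this bound, and let $H$ have columns $t_1,\dots,t_D$ followed by zeros. Then $R(H)\ge c'\sqrt q$, whereas $\widehat R(H)\le es\le C\sqrt{\log(B/n)}$. Together with $\Delta_X\ge1$, this proves the lower bound. ∎
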